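\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Existence, uniqueness and optimal sampling in the inverse problem for a SIRD epidemic model with several susceptible classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the parameters of a SIRD model with under-reporting from finitely many exact observations. Petrica and Popescu proved that the initial documented data and five consecutive daily totals of deaths determine the four parameters of this model. They did not describe which data the model can produce.

We allow $n$ classes of susceptible people, of unknown sizes and infection rates. We prove that any $2n+2$ measurements of the mortality, taken at arbitrary instants or over arbitrary disjoint periods, determine all the parameters, and that the inverse map is real analytic. One more measurement determines the number of classes, with no prior bound on it. Both counts are optimal, for every parameter and every choice of the measurements.

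We also solve the existence problem. The attainable data have a recursive description, which for the original model reduces to explicit inequalities between four daily death counts, together with the requirement that the population be large enough. Finally, we show that a model which fits the deaths with too few classes always overestimates the future mortality.
\end{abstract}

\section{Introduction}

A compartmental model of an epidemic can be used for prediction only after its parameters have been read from data. The data are incomplete, because many infections are never documented. They are also few, because the parameters remain constant only for a short time. It is therefore useful to know exactly how many observations are needed, and which observations are compatible with the model.

\subsection{The identification problem}

Petrica and Popescu \cite{PP} consider a SIRD model with infection rate $\beta$, recovery rate $\gamma_1$, death rate $\gamma_2$ and reporting ratio $\alpha$. Their main theorem says that these four numbers are determined by the initial documented proportions $\tilde I_0,\tilde R_0$ of infected and recovered, together with the cumulative deaths $D(0),\dots,D(4)$. This defines an inverse map on the set $Data_{gen}$ of data generated by the model, and they approximate this map by neural networks. They remark that membership in $Data_{gen}$ is hard to check.

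Their theorem gives uniqueness, for a homogeneous population and for death counts over adjacent periods. Here we prove existence, uniqueness and analytic dependence on the data, for any finite number of susceptible classes and any non-overlapping observations.

\subsection{Main ideas and earlier work}

Much of the literature on identifiability assumes that the output is known on a whole interval of time; see \cite{Baek,Kubik} for SIR and SIRS models. For finitely many observations, Sontag \cite{Sontag} showed that $2r+1$ generic experiments separate all distinguishable parameters of an analytic system with $r$ parameters. In a later paper, Petrica and Popescu \cite{PP2} obtain local identifiability and conditioning estimates for generic or sufficiently close sampling times, with the SIR model observed through its infected compartment as an example. For a discrete-time SIR recursion, global identification from four consecutive prevalences appears in \cite[Proposition 50]{Fast}. For our continuous-time models we obtain global identification from exactly $r$ observations, with no condition of genericity or closeness on the times.

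The reduction of the SIR system to one equation goes back to Kermack and McKendrick \cite{KM}. For populations with heterogeneous susceptibility, see \cite{Nov,IKGR}. It is known that, for a given mean susceptibility, the homogeneous population has the largest epidemic \cite{Katriel}. In our comparison of forecasts, by contrast, the two models share only finitely many observed values, and all their parameters may differ.

The proof in \cite{PP} counts the zeros of the difference of two scalar vector fields whose solutions pass through the same levels at the same times. For adjacent periods, that argument also gives uniqueness with several classes. It does not apply to instantaneous values or to periods separated by gaps, since the levels are then unknown, and it does not give existence.

We proceed in two steps. First we prove that the Jacobian of the observation map never vanishes. The tools are Bernstein bases of Chebyshev spaces \cite{CMP,Mazure,AKR} and P\'olya's form of Rolle's theorem \cite{Polya}. Then we place the epidemic curves in a chain of families, each of which is a boundary face of the next, and pass from local to global by induction. The chain is modelled on the principal representations of the Markov--Krein theory of moments \cite{KS}. That theory does not apply directly, because our observations depend nonlinearly on the distribution of susceptibility.

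Section~\ref{s:model} introduces the models and states Theorems~\ref{t:1} and~\ref{t:2}, which are proved in Appendix 1. Section~\ref{s:data} describes $Data_{gen}$ in Theorem~\ref{t:3}, which is proved in Appendix 2. Section~\ref{s:disc} discusses the scope of the results.

\section{The SIRD model with several susceptible classes}\label{s:model}

Let $S_1,\dots,S_n$ be the proportions of the population in $n$ susceptible classes, and let $D$ be the proportion of deceased. Only a fraction $\alpha$ of the infected and of the recovered is documented, and we write $\tilde I$ and $\tilde R$ for the documented proportions. The model is
\begin{equation}\label{sird}
\begin{cases}
S_j'=-\frac{\beta_j}{\alpha}S_j\tilde I, \qquad j=1,\dots,n,\\
\tilde I'=\big(\sum_{j}\beta_jS_j-\gamma_1-\gamma_2\big)\tilde I,\\
\tilde R'=\gamma_1\tilde I,\\
D'=\frac{\gamma_2}{\alpha}\tilde I,
\end{cases}
\end{equation}
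with the normalization
\begin{equation}\label{norm}
\sum_jS_j(0)+\frac{\tilde I_0+\tilde R_0}{\alpha}+D_0=1.
\end{equation}
For $n=1$ this is the model of \cite{PP}. As there, the initial values $\tilde I_0>0$, $\tilde R_0\ge0$ and $0\le D_0<1$ are known. The unknown is
\[
\theta=(\alpha,\gamma_1,\gamma_2,\beta_1,\dots,\beta_n,S_1(0),\dots,S_n(0)).
\]
We denote by $\Theta_n$ the set of such vectors with positive entries which satisfy \eqref{norm} and $\beta_1<\dots<\beta_n$. It is a manifold of dimension $2n+2$. The restriction $\alpha\le1$ is not needed for uniqueness, and we impose it only in Theorem~\ref{t:3}. We will see below that the mortality $D'$ extends to all real times.

A \emph{sampling scheme of size $r$} consists of disjoint bounded open intervals $J_1,\dots,J_r$, listed from left to right, and of finite nonzero positive measures $\mu_i$ concentrated on $J_i$. The \emph{data} of a continuous function $y$ are
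\[
\Lambda y=(\ell_1(y),\dots,\ell_r(y)),\qquad \ell_i(y)=\int y\,d\mu_i.
\]
For $y=D'$, Lebesgue measure gives the deaths during $J_i$, and a Dirac mass gives the mortality at one instant. The two kinds may be mixed, and gaps are allowed. The scheme of \cite{PP} is Lebesgue measure on $J_i=(i-1,i)$, for $i=1,\dots,4$.

\begin{theorem}\label{t:1}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] For every scheme of size $2n+2$, the map $\theta\mapsto\Lambda D'$ is injective on $\Theta_1\cup\dots\cup\Theta_n$. It is a real analytic diffeomorphism from $\Theta_n$ onto an open subset of $\R^{2n+2}$.
\item[(ii)] For every scheme of size $2n+3$, the data of $\theta\in\Theta_n$ differ from those of every other parameter in $\bigcup_{k\ge1}\Theta_k$.
\item[(iii)] Both sizes are optimal at every $\theta\in\Theta_n$. For every scheme of size $2n+1$, the data are constant along an arc of $\Theta_n$ through $\theta$. For every scheme of size $2n+2$, some parameter in $\Theta_{n+1}$ has the same data as $\theta$.
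\item[(iv)] The values of $\tilde I$ at any $2n+2$ distinct times, together with the value of $D$ at one positive time, also determine $\theta$ in $\Theta_1\cup\dots\cup\Theta_n$.
\item[(v)] Let $D$ and $D_*$ correspond to parameters in $\Theta_n$ and $\Theta_k$, with $k>n$. If they agree at times $0=t_0<t_1<\dots<t_{2n+2}$, then $D'(t)>D_*'(t)$ for every $t\ge t_{2n+2}$.
\end{enumerate}
\end{theorem}

The theorem of \cite{PP} is the injectivity in (i), for $n=1$ and the daily scheme. For $n=1$, part (v) says that a SIRD model which matches five death totals of a heterogeneous population overestimates the deaths on every later day.

\medskip
\noindent\emph{The guiding idea.} Put $X=D-D_0$. The first and last equations of \eqref{sird} give $S_j=S_j(0)e^{-\beta_jX/\gamma_2}$. Moreover, $\sum_jS_j+\tilde I/\alpha+(\gamma_1+\gamma_2)X/\gamma_2$ is constant in time. Hence
\begin{equation}\label{red}
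X'=f(X),\quad X(0)=0,\qquad f(x)=a-bx+\sum_{j=1}^nc_j(1-e^{-d_jx}),
\end{equation}
where $a=\gamma_2\tilde I_0/\alpha$, $b=\gamma_1+\gamma_2$, $c_j=\gamma_2S_j(0)$ and $d_j=\beta_j/\gamma_2$. As in \cite{PP}, these relations are inverted by means of \eqref{norm}:
\begin{equation}\label{inv}
\gamma_2=\frac{\sum_jc_j+a(1+\tilde R_0/\tilde I_0)}{1-D_0},\quad
\gamma_1=b-\gamma_2,\quad \alpha=\frac{\gamma_2\tilde I_0}{a},\quad
\beta_j=\gamma_2d_j,\quad S_j(0)=\frac{c_j}{\gamma_2}.
\end{equation}
Thus $\Theta_n$ is analytically diffeomorphic to the open set of positive $(a,b,c_j,d_j)$, with $d_1<\dots<d_n$, for which \eqref{inv} gives $\gamma_2<b$.

These families have even dimensions. We enlarge them and fill in the odd dimensions. A \emph{field} is a function $f:\R\to\R$ such that
\begin{equation}\label{field}
f(0)>0,\qquad \phi(x):=-f''(x)=\sum_j\kappa_je^{-d_jx}.
\end{equation}
Here the sum is finite and possibly empty, the weights $\kappa_j$ are positive, and the exponents $d_j\ge0$ are distinct. The \emph{index} of $f$ is
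\[
2+2\,\#\{j:d_j>0\}+\#\{j:d_j=0\}.
\]
The solution of $X'=f(X)$, $X(0)=0$ stays in $\{f>0\}$. It exists for all real times, because $f(x)\le f(0)+f'(0)x$. We call $y=X'$ the \emph{curve} of $f$. It is positive, and it is log-concave since $(\log y)'=f'(X)$ is nonincreasing.

A curve determines its field on an interval, hence everywhere by analyticity, and so it has a well defined index. Let $\C_r$ be the set of curves of index $r$. The numbers $f(0)$, $f'(0)$, the weights, and the positive exponents in increasing order are coordinates which identify $\C_r$ with an open subset of $\R^r$. In particular:
\begin{itemize}
\item $\C_2$ consists of the exponentials $Ae^{\lambda t}$ with $A>0$;
\item $\C_3$ consists of the derivatives of logistic functions, the approximation used in \cite{KM};
\item $\C_{2n+2}$ consists of the curves of \eqref{red} with $a,c_j,d_j>0$, distinct $d_j$, and any real $b$. It contains $\Theta_n$ as an open subset.
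\end{itemize}
A time shift $y(\cdot+\tau)$ and a positive multiple $ky$ are curves of the same index as $y$. Their fields are $f(\cdot+X(\tau))$ and $kf(\cdot/k)$.

\begin{theorem}\label{t:2}
Let $\Lambda=(\ell_1,\dots,\ell_r)$ be a sampling scheme of size $r\ge2$.
\begin{enumerate}
\item[(a)] $\Lambda$ is a real analytic diffeomorphism from $\C_r$ onto an open set $\Omega_\Lambda\subset\R^r$.
\item[(b)] If $r=2$, then $\Omega_\Lambda=(0,\infty)^2$. If $r\ge3$, put $\Lambda^-=(\ell_2,\dots,\ell_r)$. For $z\in\Omega_{\Lambda^-}$, let $y_z\in\C_{r-1}$ be the curve with $\Lambda^-y_z=z$, and put $h(z)=\ell_1(y_z)$. Then
\begin{equation}\label{omega}
\Omega_\Lambda=\{(z_1,z):\ z\in\Omega_{\Lambda^-},\ 0<z_1<h(z)\}.
\end{equation}
\item[(c)] The data of a curve belong to $\Omega_\Lambda$ if and only if its index is at least $r$.
\end{enumerate}
\end{theorem}

Together with the inequality $\gamma_2<b$, this describes the data of \eqref{sird} for every $n$ and every scheme of size $2n+2$. Taking Dirac masses, we also see that two different SIR prevalence curves meet at most three times, whatever their rates, initial states and reporting ratios.

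\section{The data generated by the model}\label{s:data}

\subsection{Five consecutive days}

We return to the observations of \cite{PP}. Let $z_i=D(i)-D(i-1)$, $i=1,\dots,4$, be the daily deaths. For $0<u<v<w$ with $v^2>uw$, the equation
\begin{equation}\label{delta}
(e^{\delta v}-1)(1-e^{-\delta v})=(1-e^{-\delta u})(e^{\delta w}-1)
\end{equation}
has exactly one positive root $\delta=\delta(u,v,w)$, as we show in Appendix 2. Consider the conditions
\begin{gather}
0<z_1(z_3^2-z_2z_4)<z_4(z_2^2-z_1z_3),\tag{A}\label{A}\\
z_4\le z_3,\quad\text{or}\quad z_4>z_3\ \text{ and }\ \delta(z_1,z_2,z_3)<\delta(z_2,z_3,z_4).\tag{B}\label{B}
\end{gather}
If the $z_i$ are positive, \eqref{A} holds and $z_4>z_3$, then $z_2/z_1>z_3/z_2>z_4/z_3>1$. So both roots in \eqref{B} are defined.

\begin{theorem}\label{t:3}
Let $z_1,\dots,z_4>0$.
\begin{enumerate}
\item[(i)] These numbers are the daily increments of a solution of \eqref{red} with $n=1$ and $a,b,c,d>0$ if and only if \eqref{A} and \eqref{B} hold. The coefficients are then unique.
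\item[(ii)] The point $(\tilde I_0,\tilde R_0,D(0),\dots,D(4))$ is generated by a parameter in $\Theta_1$ with $\alpha\le1$ if and only if \eqref{A} and \eqref{B} hold and the number $\gamma_2$ in \eqref{inv} satisfies $\gamma_2<b$ and $\gamma_2\tilde I_0\le a$.
\item[(iii)] Suppose that the observations are fixed head counts divided by a population size $N$. They are generated for some $N$ by a parameter in $\Theta_1$ with $\alpha\le1$ if and only if \eqref{A} and \eqref{B} hold. They are generated for some $N$ by a parameter in $\bigcup_k\Theta_k$ with $\alpha\le1$ if and only if \eqref{A} holds, and then at most two classes are needed. In both cases every sufficiently large $N$ works.
\end{enumerate}
\end{theorem}

For example, the daily deaths $10,12,12,11$ come from a SIRD model, since \eqref{A} reads $0<120<264$ and $z_4\le z_3$. For $10,12,12,9$ the two products are $360$ and $216$. No model \eqref{sird} produces these counts, whatever the number of classes and the population size.

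\subsection{Overlapping periods}

The disjointness of the periods in Theorem~\ref{t:1} cannot be dropped, even for periods of equal length. The derivative of $\tanh(\lambda t)$ belongs to $\C_3$, and its integral over $(t-7,t+7)$ is
\[
M_\lambda(t)=\frac{\sinh(14\lambda)}{\cosh(\lambda(t+7))\cosh(\lambda(t-7))},
\qquad\text{with}\quad (\log M_\lambda)''(0)=-\frac{2\lambda^2}{\cosh^2(7\lambda)}.
\]
Fix $\lambda>0$ and take $\nu>\lambda$ large. The even function $M_\nu/M_\lambda$ then has a strict local minimum at $0$ and tends to $0$ at infinity. Hence $M_\nu-kM_\lambda$ changes sign at least four times for a suitable $k>0$.

In each of the two fields, replace the exponent $0$ by a small $d>0$. The sign changes persist, and the new curves have index $4$ and $b=\kappa/d-f'(0)>0$. Shift both curves in time so that the periods involved lie in $t>0$, and multiply both by the same small constant so that $\gamma_2<b$. We obtain two different parameters in $\Theta_1$ with the same deaths over four different periods of $14$ days.

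\section{Discussion and Conclusions}\label{s:disc}

For the models \eqref{sird}, the number of observations needed equals the number of unknowns, however the disjoint observation periods are placed. The attainable data form an open set, described by Theorem~\ref{t:2}, on which the inverse map is analytic and hence locally Lipschitz. For the model of \cite{PP}, condition \eqref{A} can be checked before any fitting, and a failure cannot be repaired by adding susceptible classes.

The results concern exact data, finitely many classes and no latent period. We do not claim a uniform Lipschitz constant: closely spaced observations are badly conditioned, as quantified in \cite{PP2}. Moving averages, such as the two-week average used in the computations of \cite{PP}, involve overlapping periods. The example above shows that uniqueness for overlapping periods needs further hypotheses.

\section{Appendix 1}

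This section proves Theorem~\ref{t:2} and then deduces Theorem~\ref{t:1}.

\subsection{Bernstein coefficients}

An \emph{exponential space} is the kernel of a linear differential operator with constant coefficients and real characteristic roots. By Rolle's theorem, a nonzero element of an exponential space $E$ of dimension $m+1$ has at most $m$ real zeros, counted with multiplicity.

Fix $\xi<\eta$. For each $0\le i\le m$ there is thus a function $B_i\in E$, unique up to a positive factor, which vanishes to order exactly $i$ at $\xi$, vanishes to order exactly $m-i$ at $\eta$, and is positive on $(\xi,\eta)$. These functions form the \emph{Bernstein basis} of $E$. We write $w=\sum_i[w]_iB_i$; the signs of the coefficients do not depend on the normalization. If $w$ vanishes to order at least $k$ at $\xi$, then its first $k$ coefficients vanish. The same holds at $\eta$ for the last $k$ coefficients.

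The following facts belong to the standard theory of these bases \cite{CMP,Mazure,AKR}. We include the proof.

\begin{lemma}\label{l:1}
\begin{enumerate}
\item[(a)] Suppose that $1\in E$ and $m\ge1$, and let $E'$ be the space of derivatives. The Bernstein bases of $E$ and $E'$ can be normalized so that, for all $w\in E$,
\[
[1]_i=1,\qquad [w]_0=w(\xi),\qquad [w]_m=w(\eta),\qquad [w']_i=[w]_{i+1}-[w]_i.
\]
\item[(b)] If $e^{\lambda x}\in E$, its coefficients are positive. If also $xe^{\lambda x}\in E$, the coefficients of $(x-\xi)e^{\lambda x}$ and of $(\eta-x)e^{\lambda x}$ are nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_0,\dots,P_{m-1}$ be the Bernstein basis of the exponential space $E'$, normalized by $\int_\xi^\eta P_i=1$. Put $G_0=1$, $G_{m+1}=0$, and $G_i(x)=\int_\xi^xP_{i-1}$ for $1\le i\le m$. The function
\[
B_i=G_i-G_{i+1}=(1-G_{i+1})-(1-G_i)
\]
vanishes to order $i$ at $\xi$ and to order $m-i$ at $\eta$, and it is positive just to the right of $\xi$. So the $B_i$ form the Bernstein basis of $E$. The identity $\sum_{i}w_iB_i=w_0+\sum_{i=1}^m(w_i-w_{i-1})G_i$ gives (a).

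Multiplication by $e^{-\lambda x}$ carries exponential spaces to exponential spaces and Bernstein bases to Bernstein bases. In (b) we may therefore take $\lambda=0$. The first assertion follows from (a), the case $m=0$ being trivial. If $x\in E$, then $1\in E'$ has positive coefficients. By (a), the coefficients of $x$ then increase from $\xi$ to $\eta$, which proves the second assertion.
\end{proof}

\subsection{The Jacobian}

Fix a field $f$ of index $r\ge3$, so that $\phi=-f''>0$. Let $K=X(\R)$, an open interval on which $f>0$. Differentiating $f$ with respect to its coordinates identifies the tangent space of $\C_r$ with the $r$-dimensional exponential space
\[
V=\ker\Big(\partial^{\,2+\epsilon}\prod_{d_j>0}(\partial+d_j)^2\Big),
\]
where $\epsilon=1$ if $0$ is an exponent and $\epsilon=0$ otherwise. The space $V'$ contains $e^{-d_jx}$ and $xe^{-d_jx}$ for every exponent $d_j$, including a zero exponent.

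The space $V$ contains
\[
u_1=f',\qquad u_2=f-xf',
\]
which are the variations of $f$ produced by time shifts and by scaling. Put $U=\spn(u_1,u_2)$. The Wronskian $W(u_1,u_2)=f\phi$ is positive on $K$.

\begin{lemma}\label{l:2}
If $v\in V$ and $W(u_1,u_2,v)$ has $r-2$ distinct zeros in $K$, then $v\in U$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\xi<\eta$ be points of $K$. We claim that a nonzero element of $U$ has at most one vanishing coefficient in the Bernstein basis of $V$ on $[\xi,\eta]$.

The functions $p=f-(x-\xi)f'$ and $q=f+(\eta-x)f'$ span $U$, and
\[
p(\xi)=f(\xi)>0,\qquad p'=(x-\xi)\phi,\qquad q(\eta)=f(\eta)>0,\qquad q'=-(\eta-x)\phi.
\]
The weights in \eqref{field} are positive. So Lemma~\ref{l:1}(b), applied in $V'$, shows that $p'$ and $-q'$ have nonnegative coefficients, and that $p'-q'=(\eta-\xi)\phi$ has positive coefficients. By Lemma~\ref{l:1}(a), the sequence $[p]_i$ is positive and nondecreasing, and $[q]_i$ is positive and nonincreasing. At each step at least one of them changes. Hence $[p]_i/[q]_i$ is strictly increasing, which proves the claim.

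\emph{Step 2.} Choose $\xi\in K$ to the left of the given zeros. For $2\le j\le r$, put
\[
U_j=U+\{w\in V:\ w\text{ vanishes to order at least }r-j+2\text{ at }\xi\}.
\]
The second summand has dimension $j-2$, and the sum is direct because $W(u_1,u_2)(\xi)\ne0$. Thus $U=U_2\subset U_3\subset\dots\subset U_r=V$, with $\dim U_j=j$. Choose $u_3,\dots,u_r$ so that $u_1,\dots,u_j$ is a basis of $U_j$, and put $W_j=W(u_1,\dots,u_j)$.

We claim that $W_j(\eta)\ne0$ for every $\eta\in K$ with $\eta>\xi$. Otherwise some nonzero $u+w\in U_j$, with $u\in U$ and $w$ in the second summand, vanishes to order at least $j$ at $\eta$. On $[\xi,\eta]$ we then have
\[
[w]_i=0\quad\text{for }i\le r-j+1,\qquad [u+w]_i=0\quad\text{for }i\ge r-j.
\]
So $[u]_{r-j}=[u]_{r-j+1}=0$, and $u=0$ by Step 1. Then all the coefficients of $w$ vanish, a contradiction.

\emph{Step 3.} Write $L_jv=W(u_1,\dots,u_j,v)$. On $K\cap(\xi,\infty)$ we have the classical identity for Wronskians (see \cite{Polya})
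\[
\Big(\frac{L_{j-1}v}{W_j}\Big)'=\frac{W_{j-1}\,L_jv}{W_j^2},\qquad 3\le j\le r.
\]
Starting from $L_2v$, Rolle's theorem shows that $L_jv$ has at least $r-j$ distinct zeros in this interval. Suppose that $v\in U_j\setminus U_{j-1}$ for some $j\ge3$. Then $L_{j-1}v$ is a nonzero multiple of $W_j$, and it has at least $r-j+1\ge1$ zeros. This contradicts Step 2.
\end{proof}

\begin{lemma}\label{l:3}
For every scheme of size $r\ge2$, the map $\Lambda:\C_r\to\R^r$ is real analytic and its differential is everywhere invertible.
\end{lemma}

\begin{proof}
The curve is jointly analytic in time and in the coordinates, and the $\mu_i$ are finite measures on bounded sets. So $\Lambda$ is analytic.

Take a tangent vector in the kernel of the differential. Let $v$, $\hat X$ and $\hat y$ be the corresponding variations of $f$, $X$ and $y$. Since $\int\hat y\,d\mu_i=0$, the function $\hat y$ has a zero in each $J_i$. If $r=2$, then $\hat y$ is an affine function times an exponential, so it vanishes identically and the tangent vector is zero.

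Let $r\ge3$, and write $\hat X(t)=Y(X(t))$ with $Y$ defined on $K$. The variational equation $\hat X'=f'(X)\hat X+v(X)$ becomes
\[
TY:=fY'-f'Y=v,\qquad Y(0)=0.
\]
We note that $T1=-u_1$, $Tx=u_2$ and $\ker T=\spn(f)$.

Since $\hat y=f(X)Y'(X)$, the function $Y'$ has $r$ distinct zeros in $K$. Two applications of Rolle's theorem give $r-2$ distinct zeros of $(Y''/f'')'$. At each of them we can subtract from $Y$ an element of $\spn(1,x,f)$ so that the difference vanishes to order at least four. Applying $T$, we find $u\in U$ such that $v-u$ vanishes to order at least three at that point. Thus $W(u_1,u_2,v)$ has $r-2$ distinct zeros, and $v\in U$ by Lemma~\ref{l:2}.

It follows that $Y\in\spn(1,x,f)$, so $Y'$ is a linear combination of $1$ and $f'$. As $f'$ is strictly decreasing and $Y'$ has more than one zero, $Y'$ vanishes identically. Hence $Y=0$ and $v=0$.
\end{proof}

\subsection{Compactness}

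For $r\ge3$, the union $\M=\C_r\cup\C_{r-1}$ is a manifold with boundary $\C_{r-1}$, in the following coordinates.
\begin{itemize}
\item If $r=2n+2$, we take $n$ terms in \eqref{field}, with positive weights and $0\le d_1<\dots<d_n$. The boundary is $d_1=0$.
\item If $r=2n+3$, we take a constant term $\kappa_0\ge0$ and $n$ terms with positive weights and $0<d_1<\dots<d_n$. The boundary is $\kappa_0=0$.
\end{itemize}
The field is smooth in these coordinates up to the boundary, and therefore so is $\Lambda$.

Fix a scheme of size $r$, and let $Z\subset\R^{r-1}$ be the set of all $\Lambda^-y$ with $y$ of index at most $r-2$. It is a finite union of smooth images of manifolds of dimension at most $r-2$, so it has measure zero. For $r=3$ it is empty.

\begin{lemma}\label{l:4}
Assume that $0\in J_2$. If $z\notin Z$ and $\varepsilon>0$, then $\{y\in\M:\Lambda^-y=z,\ \ell_1(y)\ge\varepsilon\}$ is compact.
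\end{lemma}

\begin{proof}
Let $y_k$ be a sequence in this set, with associated functions $X_k$, $f_k$, $\phi_k$. Write $J_2=(s,s')$. We pass to subsequences without changing the notation.

\emph{Bounds on the curves.} The numbers $\ell_1(y_k)$ and $\ell_3(y_k)$ are bounded away from zero. So there is $\rho>0$ such that, for each $k$, both $J_1$ and $J_3$ contain a point where $y_k\ge\rho$. By log-concavity, $y_k\ge\rho$ on $[s,s']$.

Choose a compact set $Q\subset J_2$ with $\mu_2(Q)>0$. Since $\ell_2(y_k)$ is fixed, there are points $\tau_k\in Q$ at which $y_k$ is bounded above. For $t>\tau_k$, concavity gives
\[
\log y_k(t)\le\log y_k(\tau_k)+\frac{t-\tau_k}{\tau_k-s}\big(\log y_k(\tau_k)-\log\rho\big).
\]
For $t<\tau_k$ the same bound holds with $s'$ in place of $s$. Hence the $y_k$ are uniformly bounded on every bounded interval.

\emph{Convergence of the fields.} We may assume that $X_k(s)\to x_*$, where $x_*\le\rho s<0$. We also have $X_k(s')\ge\rho s'>0$. The concave functions $f_k$ are positive and uniformly bounded on $[X_k(s),X_k(s')]$. So the $f_k'$ are uniformly bounded on compact subsets of $(x_*,\rho s')$. Since $\phi_k$ is nonincreasing, we have
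\[
0\le\phi_k(x)\le\frac{f_k'(x')-f_k'(x)}{x-x'}\qquad\text{for }x'<x,
\]
and it follows that $\phi_k(x)$ is bounded for each $x>x_*$. In particular the sum of the weights, which is $\phi_k(0)$, is bounded.

We may now assume that $f_k(0)$, $f_k'(0)$ and the weights converge, and that the exponents converge in $[0,\infty]$. For $x_*<x'<x$, a term of $\phi_k(x)$ with exponent $d$ is at most $\phi_k(x')e^{-d(x-x')}$. So the terms whose exponents tend to infinity tend to zero locally uniformly on $(x_*,\infty)$. Therefore $f_k$ converges locally uniformly on $(x_*,\infty)$ to a field $f$, formed from the limits of the remaining terms, with $f(0)\ge\rho$. Let $y$ be its curve.

\emph{The limit has the same data.} For $s<t\le0$ we have $X_k(t)\ge X_k(s)+\rho(t-s)$. Thus, on a compact subinterval of $(s,\infty)$, the $X_k$ eventually take their values in a fixed compact subset of $(x_*,\infty)$. Gronwall's inequality gives $y_k\to y$ pointwise on $(s,\infty)$. The measures $\mu_2,\dots,\mu_r$ are concentrated on this half-line, so $\Lambda^-y=z$ by dominated convergence. As $z\notin Z$, the index of $y$ is at least $r-1$.

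\emph{No degeneration occurs.} Consider the $n$ terms with variable exponents in the coordinates of $\M$. If one of their weights tended to zero, or one exponent tended to infinity, or two exponents had the same limit, then the index of $f$ would be at most $r-2$. For odd $r$, the same would be true if one of these exponents tended to zero. All these cases are excluded. Hence $y_k\to y$ in $\M$, and $\ell_1(y)\ge\varepsilon$ by continuity.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:2}]
We prove (a) and (b) by induction on $r$, for all schemes at once, together with the following two statements:
\begin{enumerate}
\item[(d)] a curve of index less than $r$ has its data outside $\Omega_\Lambda$;
\item[(e)] $\Omega_\Lambda$ is the interior of its closure.
\end{enumerate}
By Lemma~\ref{l:3}, part (a) reduces to injectivity.

Let $r=2$. Choose $\tau$ with $\sup J_1\le\tau\le\inf J_2$, and write $y=Ae^{\lambda(t-\tau)}$. As $\lambda$ runs over $\R$, the integral $\int e^{\lambda(t-\tau)}d\mu_2$ increases strictly from $0$ to $\infty$, while $\int e^{\lambda(t-\tau)}d\mu_1$ decreases strictly from $\infty$ to $0$. So $\ell_2/\ell_1$ determines $\lambda$ and takes every positive value. Hence $\Lambda$ is a bijection onto $(0,\infty)^2$. Statement (d) is vacuous and (e) is clear.

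Let $r\ge3$, and write $\Omega^-=\Omega_{\Lambda^-}$. Time shifts preserve the index, so we may assume that $0\in J_2$. Take $z\notin Z$ such that
\[
F_z=\{y\in\M:\Lambda^-y=z\}
\]
is not empty. By Lemma~\ref{l:3}, $\Lambda^-$ is a submersion on $\C_r$ and a local diffeomorphism on $\C_{r-1}$. The regular value theorem for manifolds with boundary shows that $F_z$ is a one-dimensional manifold with boundary $F_z\cap\C_{r-1}$. By induction this boundary has at most one point. By Lemma~\ref{l:3} again, the restriction of $\ell_1$ to $F_z$ has no critical point in $\C_r$.

Lemma~\ref{l:4} implies that $\ell_1$ attains a maximum on each connected component of $F_z$. This can only happen at a boundary point. Therefore $F_z$ is connected and has exactly one boundary point. In particular $z\in\Omega^-$, and $F_z$ is a half-open arc starting at $y_z$, along which $\ell_1$ decreases strictly. The arc is not compact, so the infimum of $\ell_1$ on it is $0$, by Lemma~\ref{l:4}. We have shown that
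\begin{equation}\label{arc}
z\in\Omega^-,\qquad\text{and}\qquad \ell_1:F_z\cap\C_r\to(0,h(z))\ \text{ is a bijection.}
\end{equation}

We now remove the restriction $z\notin Z$. The set $\Lambda^-(\C_r)$ is open. By \eqref{arc}, it is contained in $\Omega^-\cup Z$, and $Z$ has measure zero. So it is contained in the interior of the closure of $\Omega^-$, which is $\Omega^-$ by (e) for $r-1$. On the other hand, every $z\in\Omega^-$ has $F_z\ne\emptyset$, and lies outside $Z$ by (d) for $r-1$. Thus \eqref{arc} holds for every $z\in\Omega^-$, and these fibres cover $\C_r$. This proves (a) and (b).

For (d), let $y$ have index less than $r$. If the index is at most $r-2$, then $\Lambda^-y\notin\Omega^-$ by induction. If it is $r-1$, then $\ell_1(y)=h(\Lambda^-y)$. In both cases $\Lambda y\notin\Omega_\Lambda$.

For (e), let $O$ be an open subset of $\overline{\Omega_\Lambda}$. Its projection on the last $r-1$ coordinates is an open subset of $\overline{\Omega^-}$, hence of $\Omega^-$. Since $h$ is continuous on $\Omega^-$, the points of $O$ satisfy $0\le z_1\le h(z)$. Both inequalities are strict because $O$ is open. So $O\subset\Omega_\Lambda$, and the induction is complete.

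It remains to prove (c) for a curve $y$ of index $r'>r$. Add $r'-r$ measurements to the left of $J_1$. The data of $y$ for the enlarged scheme lie in the corresponding set $\Omega$. Dropping the added coordinates one at a time and using \eqref{omega}, we obtain $\Lambda y\in\Omega_\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
By \eqref{inv}, the curve $D'$ determines $\theta$. Parts (a) and (c) of Theorem~\ref{t:2} give two separation properties:
\begin{itemize}
\item any scheme of size $r$ separates two different curves of index $r$;
\item any scheme of size $r+1$ separates a curve of index $r$ from every curve of larger index.
\end{itemize}
A subfamily of a scheme is a scheme, and $\Theta_n$ is open in $\C_{2n+2}$. This gives (i) and (ii).

For (iii), complete a scheme of size $2n+1$ by one more measurement. By (i), we can vary the new observation while keeping the others fixed, which gives the required arc. Now take a scheme of size $2n+2$. Add to the field of $\theta$ a term $\varepsilon(1-e^{-dx})$, with a fixed $d>d_n$. By Lemma~\ref{l:3} and the implicit function theorem, for small $\varepsilon>0$ a small change of the other $2n+2$ coefficients restores the data. The inequality $\gamma_2<b$ persists, so the new field comes from $\Theta_{n+1}$.

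For (iv), $\tilde I$ is a positive multiple of $D'$, so it is a curve of index at most $2n+2$. It is therefore determined by $2n+2$ values. The identity $D(t)-D_0=\frac{\gamma_2}{\alpha}\int_0^t\tilde I$, at one time $t>0$, then gives $\gamma_2/\alpha$, and hence $D'$.

For (v), the function $D'-D_*'$ has at most $2n+2$ distinct real zeros, by the second separation property. Its integral over each $(t_{i-1},t_i)$ is zero. So it has exactly one zero in each of these $2n+2$ intervals, changes sign there, and has no other zero. Add to the scheme a Dirac mass at a time $\tau<0$. The index of $D_*'$ exceeds $2n+3$, so parts (b) and (c) of Theorem~\ref{t:2} give $D_*'(\tau)<D'(\tau)$. The number of sign changes is even, and hence the same inequality holds on $[t_{2n+2},\infty)$.
\end{proof}

\section{Appendix 2}

This section proves Theorem~\ref{t:3}. We use the following observation from \cite{PP}. If $f>0$ on $[x,x']$, a solution of $X'=f(X)$ crosses this interval in time $\int_x^{x'}1/f$. Two positive continuous functions with the same crossing time must therefore agree at some point of $(x,x')$.

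\begin{lemma}\label{l:5}
Let $0<u<v<w$ and $v^2>uw$. Then \eqref{delta} has exactly one positive root $\delta$. For any three adjacent intervals of successive lengths $u,v,w$, there is a function $g(x)=C-ke^{-\delta x}$, with $k>0$, which is positive on their closures and has crossing time $1$ on each of them.
\end{lemma}

\begin{proof}
The ratio of the left side of \eqref{delta} to the right side tends to $v^2/(uw)>1$ as $\delta\to0$, and to $0$ as $\delta\to\infty$. So a positive root exists.

Let $\delta$ be any positive root. By translation, we may take the endpoints of the intervals to be $x_0=0$, $x_1=u$, $x_2=u+v$ and $x_3=u+v+w$. Equation \eqref{delta} says that the three successive differences of the numbers $e^{\delta x_i}$ are in geometric progression. The ratio of this progression is
\[
q=\frac{e^{\delta v}-1}{1-e^{-\delta u}}>\frac vu>1.
\]
Thus $e^{\delta x_i}=A+Bq^i$ with $B>0$. The function $X(t)=\delta^{-1}\log(A+Bq^t)$ has a positive derivative on $[0,3]$ and satisfies
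\[
X(i)=x_i,\qquad X'=\frac{\log q}{\delta}\big(1-Ae^{-\delta X}\big).
\]
If $A\le0$, then $X'$ is nonincreasing, which contradicts $u<v$. So $A>0$, and we have found $g$.

Two different roots would give two such functions whose difference is nonzero, has three zeros, and lies in an exponential space of dimension three. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
\emph{Step 1: condition \eqref{A} describes the data of $\C_4$.} We apply \eqref{omega} twice. The daily integrals of an exponential form a geometric progression. Hence $(z_2,z_3,z_4)$ are the data of a curve in $\C_3$ exactly when $z_2<z_3^2/z_4$. This is the first inequality in \eqref{A}.

The primitive of that curve has the form $X(t)=A+B\tanh(\lambda(t-\tau))$, which is a fractional linear function of $e^{2\lambda t}$. The cross ratio of $X(t),X(t+1),X(t+2),X(t+3)$ is therefore independent of $t$. So $h=X(1)-X(0)$ satisfies
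\[
\frac{hz_3}{(h+z_2)(z_2+z_3)}=\frac{z_2z_4}{(z_2+z_3)(z_3+z_4)}.
\]
The left side increases with $h>0$. Thus $z_1<h$ is equivalent to $z_1z_3(z_3+z_4)<z_2z_4(z_1+z_2)$, which is the second inequality in \eqref{A}.

\emph{Step 2: condition \eqref{B} means that $b>0$.} Assume \eqref{A}. By Step 1 there is a unique field $f(x)=a-bx+c(1-e^{-dx})$, with $a,c,d>0$ and $b\in\R$, which has the given data. If $b\le0$, then $f$ is strictly increasing, and so are the $z_i$. Hence $z_4\le z_3$ implies $b>0$.

Suppose that $z_4>z_3$. Put $x_0=0$ and $x_i=z_1+\dots+z_i$, and let $\delta_1=\delta(z_1,z_2,z_3)$ and $\delta_2=\delta(z_2,z_3,z_4)$. Lemma~\ref{l:5} gives increasing functions $g_i=C_i-k_ie^{-\delta_ix}$, $i=1,2$. The function $g_1$ has crossing time $1$ on the first three intervals $[x_{j-1},x_j]$, and $g_2$ on the last three. In particular, each $f-g_i$ has three zeros. We show that $b$ has the sign of $\delta_2-\delta_1$.

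If $b=0$, then $f-g_i$ lies in an exponential space of dimension at most three. So $f=g_1=g_2$, and $\delta_1=\delta_2$.

If $b\ne0$, then $f-g_1$ is a nonzero element of an exponential space of dimension at most four. Its three zeros in $(x_0,x_3)$ are thus its only zeros. Its sign on $[x_3,\infty)$ is its sign at infinity, which is that of $-b$. Hence
\[
\int_{x_3}^{x_4}\Big(\frac1{g_2}-\frac1{g_1}\Big)=\int_{x_3}^{x_4}\Big(\frac1f-\frac1{g_1}\Big)
\]
has the sign of $b$. In particular $g_1\ne g_2$. The difference
\[
g_1-g_2=C_1-C_2-k_1e^{-\delta_1x}+k_2e^{-\delta_2x}
\]
vanishes in $(x_1,x_2)$ and in $(x_2,x_3)$. It follows that $\delta_1\ne\delta_2$, that these two zeros are simple, and that there are no others. By the integral above, $g_1-g_2$ has the sign of $b$ on $[x_3,\infty)$, and hence also on $(-\infty,x_1]$. As $x\to-\infty$, its sign is that of $\delta_2-\delta_1$. This proves (i), and (ii) follows from \eqref{inv}.

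\emph{Step 3: the population size.} Conditions \eqref{A} and \eqref{B} do not change when all the $z_i$ are multiplied by the same positive number. If the head counts are fitted by \eqref{red}, dividing them by $N$ divides $a$ and the $c_j$ by $N$, multiplies the $d_j$ by $N$, and leaves $b$ unchanged. By \eqref{inv}, both $\gamma_2$ and $\alpha$ are then $O(1/N)$. So, when $b>0$, the conditions $\gamma_2<b$ and $\alpha\le1$ hold for all large $N$. This proves the assertion of (iii) about $\Theta_1$.

For any number of classes, \eqref{A} is necessary by Theorem~\ref{t:2}(c) and Step 1. Conversely, assume \eqref{A}, and let $f$ be the field of Step 2. If $b>0$, one class suffices. Otherwise fix $M>-b$ and consider
\[
f(x)-Mx+\frac M\varepsilon\big(1-e^{-\varepsilon x}\big).
\]
This function is analytic in $\varepsilon$ and equals $f$ at $\varepsilon=0$. By Lemma~\ref{l:3} and the implicit function theorem, for small $\varepsilon>0$ a small change of $a,b,c,d$ restores the data. The result has the form \eqref{red} with two classes, and the coefficient of $-x$ is close to $b+M>0$. The scaling argument above now applies and completes the proof.
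\end{proof}

\end{document}
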